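# Integrated scheduling and routing on a planar transport system: constant-factor makespan with pausable dispensing and at least two movers per interface

Claude

*Autonomous unpublished manuscript*

## Abstract

In a planar transport system, movers carry orders between dispensers on a grid of tiles. Scheduling the dispensers first and repairing collisions afterwards works well in experiments, but gives no guarantee. We determine the optimal conflict-free makespan up to an absolute constant. We assume that two movers can share a tile, that a mover can pause dispensing, leave and return, and that there are at least two movers per interface. The makespan is then governed by three static quantities, optimized jointly over routes: the longest order, the work per mover, and the load of the busiest tile. This holds for every connected layout and arbitrary integer dispensing times.

With durations in unary, a constant-factor approximation takes polynomially many arithmetic operations if orders contain logarithmically many drugs, or if every drug has one dispenser. Pausing is essential. Without it, the makespan can grow by a factor $\Omega(\log R/\log\log R)$, where $R$ is the ratio of the longest to the shortest dispensing time, and approximation within any constant factor is NP-hard.

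## 1. Introduction

A planar transport system couples three limited resources. A tile serves one mover at a time. An order holds its mover from loading to unloading. Finally, every mover takes up floor space, even while it waits. Shop scheduling guarantees usually cover only the first resource, while motion planning guarantees usually leave out processing times. This paper treats all three together.

### 1.1. Motivation: What Determines the Throughput of a Line

Korladinov et al. (2026) plan such a system for personalized drug production in four stages. Packing balances tile loads, Placement shortens tours, Scheduling assigns and sequences orders while ignoring collisions, and Routing repairs the collisions. They assess the result against a parallel-machine lower bound.

Their experiments raise three questions. Do tile loads and tour lengths determine the achievable makespan? How much can collisions cost? Does it matter that the hardware can pause dispensing, while the Scheduling model uses unbroken operations?

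### 1.2. Contributions and Paper Outline

In the model of Section 2, with at least two movers per interface, we prove the following.

- With pauses, the optimal conflict-free makespan is within an absolute constant of a static quantity that involves no timing or collisions. The proof gives a constant-factor approximation algorithm, whose running time is stated in Theorem 1.
- With pauses and a bounded number of interfaces, the conflict-free optimum is at most a constant times the Scheduling optimum (Corollary 2).
- Forbidding pauses can cost an almost logarithmic factor. It also makes approximation within any constant NP-hard (Theorem 3).

The main obstacle is space. Short operations must interrupt long ones, so many paused movers can accumulate at one tile. We give each interrupting operation a resting site close enough to reach cheaply on its own time scale. The *interrupted* mover is sent there.

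Section 2 states the problem and the results, and Section 3 reviews related work. Section 4 chooses routes, Section 5 builds a timetable, and Section 6 turns it into conflict-free motion. Section 7 treats operation without pauses, and Section 8 concludes.

## 2. Problem Statement

### 2.1. Operational Level

The layout $\mathcal H$ is a finite connected set of grid tiles, and distances are measured inside $\mathcal H$. The tiles in $\mathcal I\subseteq\mathcal H$ are interfaces. Every other tile holds at most $d_{\max}$ dispensers, and a drug may have several dispensers.

An order $p\in\mathcal P$ requests at most $k$ drugs, drug $g$ for $\Delta_p^g$ ticks. Loading and unloading take $\eta$ ticks each. All durations are positive integers, and $R=\max\Delta_p^g/\min\Delta_p^g$.

An *execution* puts at most $m$ movers on initial tiles of its choice. They remain on the layout and obey three rules.

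1. In each tick, a mover stays or steps to an adjacent tile. A tile never holds more than two movers.
2. A mover can be served in a tick only if it is alone on the same tile at both ends of that tick.
3. A mover carries one order at a time. Order $p$ needs $\eta$ consecutive ticks of service at an interface. It then needs, for each requested drug $g$, $\Delta_p^g$ ticks at one tile holding $g$, in any order. It ends with $\eta$ consecutive ticks at an interface.

The ticks for a drug need not be consecutive, and the mover may leave between them. An execution is *pause-free* if they are always consecutive. Let $C^*$ and $C^*_{\rm free}$ be the optimal makespans of general and pause-free executions.

The Scheduling model of Korladinov et al. relaxes pause-free execution: any number of movers may share a tile, which serves one of them at a time. Its optimum satisfies $C^*_{\rm sched}\le C^*_{\rm free}$. Their $\ell_1$ travel times agree with ours on rectangular layouts.

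### 2.2. Static Plans

A *route* for $p$ consists of an interface $i_p$, a dispenser for each requested drug, and a connected tile set $W_p$ containing them all. Its load on $h\in W_p$ is

$$a_p(h)=1+2\eta\,[h=i_p]+\sum_{g\text{ dispensed at }h}\Delta_p^g ,$$

and $a_p(h)=0$ elsewhere. Its length is $\ell_p=\sum_h a_p(h)$. A *plan* gives each order a route and has cost

$$\Lambda=\max\Big\{\max_p\ell_p,\ \ \frac1m\sum_p\ell_p,\ \ \max_h\sum_p a_p(h)\Big\}.$$

Let $\Lambda^*$ be the least cost of a plan.

### 2.3. Main Results

All hidden constants are absolute.

**Theorem 1 (Makespan with pauses).** *If $m\ge2|\mathcal I|$, then $\Lambda^*/4\le C^*\le O(\Lambda^*)$. An execution of makespan $O(C^*)$ can be computed deterministically with $3^k\,\mathrm{poly}(n)$ arithmetic operations, where $n$ is the input size with durations in unary. If every drug has one dispenser, $\mathrm{poly}(n)$ operations suffice.*

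**Corollary 2 (Quality of the decomposition).** *Let $m\ge2|\mathcal I|$.*

*(a) $C^*=O\big((1+|\mathcal I|/\eta)\,C^*_{\rm sched}\big)$.*

*(b) With one interface and one dispenser per drug, $C^*=\Theta(\mathrm{LB}+\mu_{\max}+\eta|\mathcal P|)$. Here $\mu_{\max}$ is the largest total dispensing time of a tile. $\mathrm{LB}$ is the bound of Korladinov et al.: the optimal makespan on $m$ parallel machines when each order takes its shortest stand-alone time.*

**Theorem 3 (Makespan without pauses).**

*(a) If $m\ge2|\mathcal I|$, then $C^*_{\rm free}=O(C^*\log(2d_{\max}R))$.*

*(b) There are instances with arbitrarily large $R$ and $C^*_{\rm sched}=\Omega(C^*\log R/\log\log R)$.*

*(c) For every constant $\rho$ there is a constant $k$ for which approximating $C^*_{\rm sched}$, or $C^*_{\rm free}$, within $\rho$ is NP-hard, even with durations in unary.*

*Parts (b) and (c) hold on the doubleline layout with one interface, $m\ge2$, $d_{\max}=1$ and one dispenser per drug.*

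## 3. Related Work

Leighton, Maggs and Rao (1994) route packets along paths of congestion $C$ and dilation $D$ in $O(C+D)$ steps with constant buffers; see also Rothvoß (2012). Srinivasan and Teo (2001) also choose the paths, by linear programming, as we do in Section 4. These results concern unit operations. For arbitrary lengths, Feige and Scheideler (2002) give preemptive acyclic job shop schedules of length $O(C+D\log\log p_{\max})$. Their jobs need neither a mover nor a place to wait.

The closest technique is due to J. Ma et al. (2027). They obtain a logarithmic approximation for non-preemptive flow shops by shifting blocks of operations at dyadic scales, choosing the shifts by vector balancing. The choice of bits in Proposition 6, including its halving recurrence, is their method. We apply it to clusters of tiles and combine it with a fleet constraint. Both works use the recent proof of the Komlós conjecture.

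Demaine et al. (2019) obtain constant-factor makespan for reconfiguring robots on a rectangular grid, without orders or service times. Multi-agent pickup and delivery (H. Ma et al., 2017) includes task assignment. We know of no earlier constant-factor guarantee that covers arbitrary service times, a limited fleet and collisions together.

Movers are take-give resources in the sense of Hanzálek and Šůcha (2017). Without such a resource or travel times, greedy open shop schedules are within a factor two of even the preemptive optimum. Theorem 3 contrasts with this. Its use of separated time scales to encode graph colouring comes from the flow shop and job shop reductions of Mastrolilli and Svensson (2011).

## 4. Planning Problem

### 4.1. Lower Bound

**Proposition 1.** $\Lambda^*\le4C^*$ and $\Lambda^*\le(2+|\mathcal I|/(2\eta))\,C^*_{\rm sched}$.

*Proof.* Take an execution of makespan $C$. If $p$ is carried during $[t,t']$, let $W_p$ be the tiles it occupies at times $t,\dots,t'-1$. Keep its dispensers and its loading interface. Then $\ell_p\le2(t'-t)$, so $\ell_p\le2C$ and $\sum_p\ell_p\le2mC$. On each tile, the service terms of the loads sum to at most $2C$. By rule 1, each tile lies in at most $2C$ sets $W_p$.

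For a Scheduling solution, only this last count changes. It is at most $|\mathcal P|\le|\mathcal I|C/(2\eta)$. ∎

Corollary 2(a) follows from this and Theorem 1. For (b), each of the three terms is a lower bound on $C^*$. Conversely, routing every order along a shortest tour gives a plan of cost $O(\mathrm{LB}+\mu_{\max}+\eta|\mathcal P|)$.

### 4.2. Rounding

Guo, Fang and Lu (2026a) proved that any vectors of Euclidean norm at most one have a signed sum with all coordinates bounded by an absolute constant. Karingula and Lovett (2026) give an elementary proof. Such signs can be found deterministically in polynomial time in the unit-cost real-RAM model (Guo, Fang and Lu, 2026b).

We use the following consequence, obtained by the rounding argument of Lovász, Spencer and Vesztergombi (1986).

**Proposition 2 (Selection).** *Let finitely many options be partitioned into groups, with a probability distribution on each group. Let every option carry a vector of Euclidean norm $O(1)$. One can select one option per group so that every coordinate of the sum is within $O(1)$ of its expectation.*

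*Proof.* Let $2^b$ be at least the number of options. Round the probabilities up or down to multiples of $2^{-b}$, preserving group sums. This changes the expectation by $O(1)$.

For $j=b,\dots,1$, each group has an even number of probabilities that are odd multiples of $2^{-j}$. Pair these options and sign the differences of the paired vectors. Move probability $2^{-j}$ within each pair according to its sign. All probabilities become multiples of $2^{1-j}$, and each coordinate of the expectation changes by $O(2^{-j})$. ∎

### 4.3. Choice of Routes

**Proposition 3.** *A plan of cost $O(\Lambda^*)$ can be computed within the time bounds of Theorem 1.*

*Proof.* First consider minimizing $\sum_h\omega_h a_p(h)$ over the routes of $p$, for positive weights $\omega$. For each choice of interface, this is a directed Steiner tree problem with one terminal per drug. Entering tile $h$ costs $\omega_h$, and the arc from a tile $h$ holding $g$ to terminal $g$ costs $\omega_h\Delta_p^g$. The Dreyfus–Wagner recursion solves it in time $3^k\mathrm{poly}(n)$.

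With one dispenser per drug, the required tiles are fixed. Edge weights $\omega_h+\omega_{h'}$ distort the node weight of a nontrivial tree by at most a factor four. The spanning-tree heuristic therefore gives an 8-approximation in polynomial time.

Now try $\lambda=1,2,4,\dots$. Give a route $r$ the vector $w(r)$ with coordinates $a_p(h)/\lambda$ for $h\in\mathcal H$ and one further coordinate $\ell(r)/(m\lambda)$. Run the ellipsoid method on the following system in $\pi,\theta\ge0$:

$$\sum_p\theta_p\ge1+\|\pi\|_1,\qquad 16\theta_p\le\pi\cdot w(r)\quad\text{for all routes } r \text{ of } p \text{ with }\ell(r)\le16\lambda .$$

At a point satisfying the first inequality, and for each $p$ with $\theta_p>0$, minimize $f(r)=\pi\cdot w(r)/\theta_p+\ell(r)/\lambda$ within a factor eight. A route with $f(r)<16$ gives a violated constraint.

If none is found, every route of length at most $\lambda$ has $\pi\cdot w(r)\ge\theta_p$. A plan of cost at most $\lambda$ would then imply $\sum_p\theta_p\le\|\pi\|_1$. Hence $\Lambda^*>\lambda$, and we double $\lambda$.

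So, for some $\lambda\le2\Lambda^*$, we obtain an infeasible subsystem of polynomial size. By Farkas' lemma, its routes support a distribution for each order such that the expected total vector is at most 16 in every coordinate. These routes have $\|w(r)\|_2\le32$, so Proposition 2 gives a plan of cost $O(\lambda)$. ∎

## 5. Scheduling Problem

Fix a plan of cost $\Lambda$ and assume $m\ge2|\mathcal I|$. Let $B$ be a large constant, chosen in Section 6.4. **Until then, hidden constants do not depend on $B$.**

### 5.1. Cells and Clusters

If $|\mathcal H|<B$, one mover completes all orders without pauses in at most $\sum_p(3B+\ell_p)\le4B^2\Lambda$ ticks. So assume $|\mathcal H|\ge B$.

The vertices of any connected graph have an efficiently computable cyclic order in which consecutive vertices are at distance at most three (Sekanina, 1960). Cut such an order of the tiles into $N$ *cells* of between $B$ and $2B$ consecutive tiles, with $N$ a power of two.

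Two cells *touch* if they contain tiles at distance at most three. In particular, consecutive cells touch. Two cells are *near* if at most three touching steps join them. Any two tiles of near cells are within distance $33B$.

For $c\ge0$, cut the sequence of cells into consecutive *$c$-clusters* of $\min\{N,2^{\lfloor c/3\rfloor}\}$ cells. These partitions are nested.

Put $T=2B\Lambda$ and $a_p(v)=\sum_{h\in v}a_p(h)$ for a cell $v$. Then

$$\ell_p\le T,\qquad \sum_pa_p(v)\le T,\qquad \sum_p\ell_p\le mT/2.$$

The set $V_p$ of cells meeting $W_p$ is connected under touching.

### 5.2. Assignment of Orders to Movers

**Proposition 4 (Homes).** *The orders can be assigned to at most $m$ movers, each receiving total length below $2T$. One can also choose a home cell for each mover and a connected cell set $U_p\supseteq V_p$ for each order, such that:*

- *$U_p$ contains the home of the mover of $p$, and $|U_p|\le2\ell_p$;*
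- *each cell is the home of $O(1)$ movers and lies in $O(T)$ sets $U_p$.*

*Proof.* For each cell $v$, list the orders with $i_p\in v$ by non-increasing length. Cut the list into consecutive bundles of total length in $[T,2T)$, except that the last may be shorter. There are at most $m/2+|\mathcal I|\le m$ bundles, and each gets a mover. The last two bundles of a list have home $v$ and $U_p=V_p$.

Any other bundle $b$ has a successor $b'$ of total length at least $T$. For $q\in b'$ and $p\in b$ we have $\ell_q\le\ell_p$, so $|b|\ell_q<2T$.

The options of $b$ are the pairs $(q,u)$ with $q\in b'$ and $u\in V_q$, with probability proportional to $a_q(u)$. Option $(q,u)$ makes $u$ the home and sets $U_p=V_p\cup V_q$ for all $p\in b$. This set is connected because both parts contain $v$.

Give this option entry 1 in coordinate $(\text{home},u)$ and entry $|b|/T$ in coordinate $(\text{traffic},u')$ for each $u'\in V_q$. Its norm is at most three. A home coordinate has expectation at most $\sum_qa_q(u)/T\le1$. A traffic coordinate receives expectation at most $|b|\ell_q/T^2\le2/T$ from each of at most $T$ orders $q$. Apply Proposition 2. ∎

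### 5.3. Trips

Apply Sekanina's theorem to $U_p$ to get a cyclic order in which consecutive cells are near. The *trip* of $p$ makes three laps of this cycle, starting and ending at home. It loads in the first lap, dispenses in the second, and unloads in the third.

Each pair of a lap and a cell of $U_p$ is a *stay*. Its *demand* is the service needed there, possibly zero. Its *initial class* is the least $c\ge0$ such that $2^c$ is at least the demand. The sum of $2^{\rm class}$ is at most $8\ell_p$ over the trip of $p$, and $O(T)$ over the stays in any cell.

Timing adjustments will be absorbed by stays of high class. We spread such stays along each trip, as in a skip list.

**Proposition 5 (Promotion).** *Classes can be raised so that:*

*(a) the sum of $2^{\rm class}$ is $O(\ell_p)$ over the trip of $p$ and $O(T)$ over each cell;*

*(b) a run of consecutive stays of class at most $s$ contains at most $9\cdot3^{s-c}$ stays of class at least $c$.*

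*Proof.* At step $c=0,1,\dots$, list the stays of each trip whose current class is $c$. Cut the list into consecutive triples, leaving at most two stays over. Raise one stay of each triple to class $c+1$. Choose it by Proposition 2, with uniform probabilities and the unit vector of its cell.

Let $n_c$ count the stays of class $c$ at step $c$, and $n_c^0$ those of initial class $c$. Within a trip, $n_{c+1}\le n^0_{c+1}+n_c/3$. Hence

$$\sum_c2^cn_c\le3\sum_c2^cn_c^0\le24\ell_p,$$

and all classes satisfy $2^c\le24T$. Within a cell, the recurrence has an additional term $O(1)$, which contributes $O(T)$ in total. This proves (a).

Now count within the run in (b). Its $n_c$ stays are consecutive in the list at step $c$, so all but at most four lie in triples contained in the run. Thus $n_c\le3n_{c+1}+4$, and $n_{s+1}=0$. This gives $n_c\le6\cdot3^{s-c}$. Sum over the classes from $c$ to $s$. ∎

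From now on, class means the final class.

### 5.4. Timetable

The timetable is measured in *beats*, which Section 6 converts to ticks. A *dyadic interval* has the form $[i2^s,(i+1)2^s)$ for integers $i$ and $s\ge0$.

Consider a trip whose stays have classes $c_1,\dots,c_r$. It has *moves* $0,\dots,r$, where move $j-1$ enters stay $j$ and move $j$ leaves it. Put $x_j=3\sum_{i\le j}2^{c_i}$. The *level* of the trip is the least $L$ with $2^L>x_r$. It exceeds every class in the trip.

The trip will receive a *slot*: a dyadic interval $[\sigma,\sigma+2^{L+1})\subseteq[0,Z)$. Here $Z$ is the least power of two that is at least $T$ and at least twice the total slot length of any mover. By Propositions 4 and 5, $Z=O(T)$.

For $0\le s<L$, divide the moves into consecutive *$s$-blocks* by cutting at each stay of class greater than $s$. Each $s$-block receives a bit. Writing $\varepsilon_s(j)$ for the bit of the $s$-block containing move $j$, this move takes place at

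$$t_j=\sigma+x_j+\sum_{s<L}\varepsilon_s(j)2^s .$$

All these times lie in the slot. The two moves of a class-$c$ stay share their bits for $s\ge c$. Its duration therefore lies strictly between $2\cdot2^c$ and $4\cdot2^c$.

Give each stay two *marks*, one at each of its moves. A *resource* $(Q,c)$ consists of the marks of all stays in $Q$ of class at least $c$, where $Q$ is a single cell or a $c$-cluster. Let $\delta(Q,c)$ be their number multiplied by $2^c/Z$. Proposition 5(a) gives

$$\sum_c\delta(v,c)=O(1)\quad\text{for every cell }v.\tag{1}$$

**Proposition 6 (Timetable).** *Slots and bits can be chosen so that:*

*(a) slots of different levels on one mover are disjoint, and each slot is used by $O(1)$ trips of any one mover;*

*(b) for $s\ge c$, a dyadic interval of length $2^s$ contains $O\big(\delta(Q,c)2^{s-c}+\sqrt{|Q|}\,1.9^{s-c}\big)$ marks of the resource $(Q,c)$.*

*Proof.* A trip has at most $6|Q|$ marks in $(Q,c)$. For fixed $c$, a mark lies in at most two resources. So any set $X$ of marks from one trip satisfies

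$$\sum_Q\frac{|X\cap(Q,c)|^2}{|Q|}\le12\cdot\#\{\text{marks in } X \text{ of class at least }c\}.\tag{2}$$

*Slots.* Treat the levels $L$ in decreasing order. The options of a trip are the slots disjoint from all higher-level slots of its mover, with uniform probabilities. At least half of all slots are available.

An option has entry 1 in a coordinate indexed by its mover and slot. It also has an entry in coordinate $(Q,c,J)$ for each dyadic $J\subseteq[0,Z)$ containing the slot. If $|J|=2^s$, this entry is the trip's number of marks in $(Q,c)$ divided by $\sqrt{|Q|}\,1.8^{s-c}$. By (2) and Proposition 5(b), the squared norm is

$$1+O\Big(\sum_{c<L}\sum_{s>L}3^{L-c}/3.24^{s-c}\Big)=O(1).$$

A mover-slot coordinate has expectation at most one, so Proposition 2 gives (a).

Fix a resource, and let $n_L$ count its marks from level-$L$ trips. A slot lies in $J$ with probability at most $2|J|/Z$. Hence, for $|J|=2^s$ and $s>L$, the level-$L$ trips with slots in $J$ contribute at most

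$$2n_L2^s/Z+O\big(\sqrt{|Q|}\,1.8^{s-c}\big)\tag{3}$$

marks to the resource.

*Bits.* Treat $s$ in decreasing order. For a move in a trip of level $L\ge s$, define

$$u_s=\sigma+x_j+\sum_{s\le s'<L}\varepsilon_{s'}(j)2^{s'}.$$

Each $s$-block has two equally likely options. Use coordinates $(Q,c,J)$ with $J$ dyadic and $2^c\le|J|\le2^s$. The entry of an option is the number of the block's marks in $(Q,c)$ that would have $u_s\in J$, divided by $\sqrt{|Q|}\,1.8^{s-c}$.

All but at most two marks of a block belong to a run of stays of class at most $s$. By (2) and Proposition 5(b), the squared norm is

$$O\Big(\sum_{c\le s}(s-c+1)(3/3.24)^{s-c}\Big)=O(1).$$

Choose the bits by Proposition 2.

*Counting.* Fix $(Q,c)$ and $s\ge c$. Consider windows $[t,t+2^s)$ with $t$ an integer multiple of $2^c$. Let $F_s$ be the largest number of marks of the resource, from trips of level at least $s$, whose $u_s$ lies in one window.

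A mark from a trip of level above $s$ lands in the window with probability $1/2$ if $u_{s+1}\in[t-2^s,t+2^s)$, and otherwise never. The window is a disjoint union of at most $2(s-c+1)$ intervals used as coordinates. It also meets at most two slots of level $s$, to which (3) applies. Therefore

$$F_s\le\tfrac12F_{s+1}+8n_s2^s/Z+O\big(\sqrt{|Q|}\,(s-c+1)1.8^{s-c}\big).$$

Above the top level, $F_s=0$. Since $(j+1)1.8^j=O(1.9^j)$ and $1.9<2$, unrolling gives

$$F_s\le8\delta(Q,c)2^{s-c}+O\big(\sqrt{|Q|}\,1.9^{s-c}\big).$$

Finally, let $J$ be dyadic of length $2^s$. Since $0\le t_j-u_s<2^s$, trips of level at least $s$ put at most $2F_s$ marks in $J$. Any other contributing trip has $c<L<s$ and its whole slot in $J$. Summing (3) over these levels proves (b). ∎

By (a), the trips split into $O(1)$ batches in which the slots of each mover are disjoint. We run the batches one after another. Each begins and ends with all movers at home, and each satisfies (b). It remains to execute one batch in $O(Z)$ ticks.

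## 6. Routing Problem

### 6.1. Dispensing Priorities

Partition the time interval of a class-$s$ stay into maximal dyadic intervals of length at most $2^s$, called its *pieces*. At least one piece has length $2^s$, and at most three have any given length.

A piece of length $2^c$ belongs to a stay of class at least $c$, and lies within $2^{c+1}$ beats of one of its marks. Apply Proposition 6(b) to a dyadic interval $J$ of length $2^s\ge2^c$ and to $O(1)$ neighbouring intervals. The number of pieces of length $2^c$ inside $J$ whose stays lie in $Q$ is then

$$O\big(\delta(Q,c)2^{s-c}+\sqrt{|Q|}\,1.9^{s-c}\big).\tag{4}$$

For a single cell $v$, multiply (4) by $2^c$ and sum over $c\le s$. By (1), the pieces at $v$ inside $J$ have total length at most $A|J|/2$, for an absolute integer constant $A$.

The *stack* of $v$ in a beat lists its current pieces by increasing length, with ties broken by a fixed order of the stays. The first $A$ pieces and their movers are *active*. An active mover receives two ticks of dispensing per beat until its demand is met. Loading and unloading are treated in Section 6.5.

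**Proposition 7.** *Every dispensing stay receives its demand.*

*Proof.* For a stay of class $s$, take a piece $J$ of length $2^s$. Whenever it is inactive, at least $A$ pieces precede it, all contained in $J$. This happens in at most $|J|/2$ beats. The remaining beats offer at least $2^s$ ticks of service. ∎

### 6.2. Resting Sites Generation

A stack can be arbitrarily deep, so inactive movers may have to leave the cell. A *resting site* is room for one mover in a specified cell.

For every $c$ with $2^{\lfloor c/3\rfloor}\le N$ and every $c$-cluster $Q$, create $O(\delta(Q,c)+\sqrt{|Q|})$ sites. By (4) with $s=c$, each piece of length $2^c$ in $Q$ can own one of them exclusively for its duration. Pieces with $2^{\lfloor c/3\rfloor}>N$ own no site.

Locate each site by Proposition 2, choosing $v\in Q$ with probability proportional to $\delta(v,c)+|Q|^{-1/2}$. These weights sum to $\delta(Q,c)+\sqrt{|Q|}$. By (1), the expected number of sites in a cell is

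$$O\Big(\sum_c\delta(v,c)+\sum_c2^{-\lfloor c/3\rfloor/2}\Big)=O(1).$$

Hence every cell receives $O(1)$ sites.

### 6.3. Resting Sites Assignment

The configuration of a beat is defined as follows.

- An active mover is in the cell of its stay.
- The mover at stack position $j>A$ is at the site **owned by the piece at position $j-A$**. If that piece owns no site, the mover is at its own home.
- A mover that is not on a trip is at home.

Each site holds at most one mover, so each cell holds $O(1)$ movers.

For $0<t<Z$, let $2^\nu$ be the largest power of two dividing $t$. For $t=0$, put $2^\nu=Z$. Call a piece *persistent* if it is longer than $2^\nu$. A persistent piece containing one of the beats $t-1$ and $t$ contains both.

**Proposition 8 (Locality).** *In beats $t-1$ and $t$, a mover with a non-persistent piece at $v$ lies in the $\nu$-cluster of $v$. A mover with a persistent piece at $v$ either lies in that cluster in both beats or keeps its cell.*

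*Proof.* There is nothing to prove if the cluster is the whole layout. Otherwise, each non-persistent piece at $v$ owns a site in the cluster.

The persistent pieces form the same final segment of both stacks. A mover preceded by fewer than $A$ persistent pieces is active or uses the site of a non-persistent piece. It therefore lies in the cluster. A mover preceded by at least $A$ persistent pieces has its place determined by the same piece in both beats. ∎

A *round* sends each mover to a near cell or leaves it in place. We pass from beat $t-1$ to beat $t$ in three steps.

1. Bring each mover that has a move at time $t$ to the cell it is leaving.
2. Perform these moves in one round.
3. Establish the configuration of beat $t$.

By Proposition 4 and Proposition 6(b) with $c=s=0$, every cell holds $O(1)$ movers after each step. Pieces starting or ending at $t$ are not persistent. Thus, by Proposition 8, steps 1 and 3 keep every mover within a $\nu$-cluster.

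A cluster of $z$ cells holds $O(z)$ movers. Carry them one at a time through consecutive cells, working in all clusters in parallel. This takes $O(z^2)=O(2^{2\nu/3})$ rounds. Meanwhile, a cell holds only its initial occupants, its final occupants and at most one other mover. The total number of rounds is

$$O\Big(\sum_{\nu\ge0}\frac Z{2^\nu}\,2^{2\nu/3}\Big)=O(Z).\tag{5}$$

### 6.4. Conflict Resolution

All occupancy bounds above, and those in Section 6.5, are independent of $B$. Fix $B$ so that a cell always holds fewer than $B/2$ movers. Hidden constants in time bounds may now depend on $B$.

**Proposition 9 (Simulation).** *Suppose the movers stand on distinct tiles. A round can be executed in $O(1)$ ticks. Services for movers in their current cells, of total duration at most $d$ per cell, can be executed without interruption in $O(d)$ ticks. Both obey rules 1 and 2 and leave the movers on distinct tiles.*

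*Proof.* The layout has bounded degree, so the cells can be coloured with $O(1)$ colours such that cells of one colour are more than $100B$ apart. Treat the colours in turn. For each cell of the current colour, let only one mover act at a time.

In a round, each mover originally in the cell follows a shortest path to an empty tile of its target cell. Such a tile exists, because the target's old and new occupants together number fewer than $B$. The path has length at most $33B$, so travelling movers never meet. Standing movers occupy distinct tiles, so no tile holds more than two.

For a service, first move any other occupant of the required tile to an empty tile of the cell. Then bring the mover there and serve it. No other mover travels nearby during this time. ∎

By (5), the rounds and all dispensing of a batch take $O(Z)$ ticks.

### 6.5. Uninterrupted Operations

**Proposition 10.** *For any one value $e$, all stays of initial class $e$ can receive their demands without interruption at an additional cost of $O(Z)$ ticks.*

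*Proof.* Such a stay lasts more than $2^e$ beats. Let $t$ be the first multiple of $2^e$ in it. Its entering mark lies in $(t-2^e,t]$. By Proposition 6(b), each cell has $O(1)$ such stays for each $t$.

The piece containing beat $t$ starts at $t$. Indeed, a piece of length at most $2^e$ is aligned with $t$, and a longer piece starts at a multiple of $2^e$ within the stay. This piece is therefore not persistent, and the mover lies in the $\nu$-cluster of the stay's cell.

At the start of beat $t$, fetch these movers to their cells as in Section 6.3. Serve them completely and return them. Cells still hold $O(1)$ movers, and this takes $O(2^{2\nu/3}+2^e)$ ticks. The sum over all multiples $t$ of $2^e$ is $O(Z)$. ∎

*Proof of Theorem 1.* All loading and unloading stays have initial class $\lceil\log_2\eta\rceil$, so one use of Proposition 10 serves them. Proposition 7 covers dispensing. The three laps and the disjoint slots ensure rule 3. The $O(1)$ batches take $O(Z)=O(\Lambda)$ ticks.

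Proposition 1 gives the lower bound, and Proposition 3 supplies the plan. With durations in unary, $Z$ and all uses of Proposition 2 have polynomial size. ∎

*Proof of Theorem 3(a).* A positive dispensing demand lies between $\min\Delta_p^g$ and $2Bd_{\max}\max\Delta_p^g$. Positive demands thus have $O(\log(2d_{\max}R))$ initial classes. Serve all of them by Proposition 10. ∎

## 7. Complexity of Scheduling without Pauses

Let $\Gamma$ be a graph on $\{1,\dots,m\}$, with $m\ge2$, and let $s$ be a proper colouring of it with values in $\{0,\dots,d-1\}$. Put

$$U=7m^2,\qquad\tau_x=Um^{3s(x)},\qquad M=Um^{3(d-1)}.$$

The layout is $\{0,\dots,m\}\times\{1,2\}$. The interface is at $(0,1)$ and drug $x$ is at $(x,1)$. There are $m$ movers, and $\eta=1$.

For each $x$ there are $M/\tau_x$ orders of *type* $x$. Such an order needs drug $x$ for $\tau_x$ ticks, its *main operation*. It also needs one tick of each drug $y$ that is adjacent to $x$ in $\Gamma$ and has $s(y)>s(x)$.

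**Proposition 11.** *Let $\alpha$ and $\chi$ be the independence number and the chromatic number of $\Gamma$. Then $\Lambda^*\le2M$ and*

$$(m-1)M/\alpha\le C^*_{\rm sched}\le C^*_{\rm free}\le3\chi M.$$

*Proof.* Let every $W_p$ be the first row. An order of type $x$ then has length at most $2\tau_x$. A tile has load at most $M+3|\mathcal P|\le M+3mM/U\le2M$. Hence $\Lambda^*\le2M$.

For the lower bound, let $xy$ be an edge with $s(y)>s(x)$. Fix a main operation $[a,b)$ of type $y$. Suppose that the main operation of an order of type $x$ overlaps it. That order receives drug $y$ before $a$ or after $b$, so it holds a mover at time $a$ or at time $b$. There are at most $2m$ such orders. The total overlap between main operations of types $x$ and $y$ is thus at most

$$(M/\tau_y)\cdot2m\tau_x\le2M/m^2.$$

For every edge, discard the overlapping work of the type with the shorter main operation. This removes at most $M$ of the $mM$ ticks of main work. At any time, the remaining work belongs to distinct, pairwise non-adjacent types. Hence $\alpha\,C^*_{\rm sched}\ge(m-1)M$.

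For the upper bound, mover $x$ handles type $x$ and waits at $(x,2)$. Process the classes of an optimal colouring one after another. Divide time into frames of $U$ ticks. In each frame, every mover has a private turn of $7m$ ticks, and it travels only in that turn, using the second row.

One turn suffices to load, collect the single ticks and reach $(x,1)$. The main operation fills the next $\tau_x/U$ frames. One more turn suffices to unload and return. An order therefore takes at most $3\tau_x$ ticks, and a colour class takes at most $3M$.

Only one mover travels at a time. It enters the first row only at the interface, at its own tile and at tiles of its neighbours in $\Gamma$. The movers of those neighbours are waiting in the second row. Rules 1 and 2 therefore hold, and no operation is interrupted. ∎

*Proof of Theorem 3(b).* Let $\Gamma$ be complete and $d=m$. Then $C^*_{\rm sched}\ge(m-1)M$, whereas $C^*=O(M)$ by Theorem 1. Since $R=7m^{3m-1}$, we have $m=\Theta(\log R/\log\log R)$. ∎

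For (c), we use a theorem of Khot (2001), in the form stated by Mastrolilli and Svensson (2011). For every sufficiently large constant $K$, it is NP-hard to distinguish $K$-colourable graphs from graphs with no independent set containing a fraction $K^{-(\log K)/25}$ of the vertices. This holds for graphs whose degree is bounded in terms of $K$.

*Proof of Theorem 3(c).* Let $G$ be such a graph on $n$ vertices, and put $d=\lfloor K^{(\log K)/25}\rfloor$. Let $\Gamma$ have vertices $(u,i)$ for $u\in V(G)$ and $0\le i<d$, with $s(u,i)=i$. Join $(u,i)$ and $(v,j)$ when $uv\in E(G)$ and $i\ne j$.

Since $d$ is constant, the instance has polynomial size in unary. Its orders have boundedly many drugs.

If $G$ is $K$-colourable, so is $\Gamma$, and both optima are at most $3KM$.

Suppose instead that $\alpha(G)\le n/d$. Given an independent set of $\Gamma$, the vertices of $G$ that appear in it with at least two indices are independent in $G$. Hence $\alpha(\Gamma)\le n+d\,\alpha(G)\le2n$. Both optima are then at least $(dn-1)M/(2n)\ge dM/4$.

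The ratio $d/(12K)$ exceeds $\rho$ for large $K$. ∎

## 8. Conclusion

With pausable dispensing, tiles that hold two movers, and at least two movers per interface, three static quantities determine the conflict-free makespan up to a constant. A proposed layout can therefore be evaluated within a constant factor without constructing a schedule. The instances of Section 7 show the role of pausing: they admit an efficient constant-factor approximation with pauses, while no fixed factor is achievable without pauses unless P = NP.

Our constants are large, and we make no claim that the construction outperforms heuristics on present-day lines. It remains open to obtain practical constants, to close the $\log\log R$ gap in Theorem 3, and to treat smaller fleets, for which empty travel between interfaces must enter the bound.
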